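# Correcting Green Silence: The shelf life of a published Heckman correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms disclose carbon emissions when a vendor's estimate would make them look worse. Chen, Lioui and Scaillet (2025) correct the resulting selection bias with a Heckman term estimated by double machine learning (DML). We ask what happens once a vendor publishes such a correction and re-estimates it every year. We study a probit selection model with contractive feedback, in which disclosure costs are unrelated to firm characteristics and inference does not rely on normal emission errors. The correction is then identified by the vendor's own mistakes, which publication removes geometrically. If the vendor's two regressions on $n$ firms have uniform errors $o(n^{-1/4})$, the rate associated with DML, then after $O(\log n)$ years no test for current selection bias has asymptotic power above its level. With root-$n$ regressions and a nondegenerate start, identification ends within a bounded window around year $\log n/(2\log(1/a))$, for an explicit constant $a$. Deliberate mistakes restore identification. The best accuracy that one cross-section can certify is of order $n^{-1/4}$ in general, and $n^{-1/6}$ for imputations inside the regression model.

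**Keywords:** carbon emissions, sample selection, machine learning, performative prediction, weak identification.

**JEL Classification:** C12, C13, C34, D82, D83, Q54.

# 1 Introduction

About two thirds of the firm-level emissions in a leading carbon database are vendor estimates. Chen, Lioui and Scaillet (2025), henceforth CLS, argue that these estimates shape disclosure. A firm reports when the vendor overstates its emissions and keeps a *green silence* when the vendor understates them. CLS adapt the correction of Heckman (1979) to many characteristics, estimate it year by year, and reject the absence of selection bias in scope 1 emissions in every year from 2010 to 2023. They close by recommending inventories built on estimates that are not biased downwards.

Suppose that a vendor follows this advice. The corrected estimate becomes the number against which firms decide whether to report, and next year's correction is estimated from those decisions. Can the correction survive its own publication?

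A two-step correction compares firms with different propensities to disclose. Under green silence, propensities differ because the vendor overstates some kinds of firms and understates others. A vendor who stops making such mistakes gives all firms the same propensity. The disclosed sample is still selected, but its regression function no longer shows it.

We make this argument quantitative. Our benchmark has probit selection, a feedback coefficient below one, and disclosure costs that are unrelated to characteristics. The vendor may use any learners that predict accurately and return an imputation of Heckman form. Tests must be valid under the conditional mean restrictions on which the two-step method rests.

Our first finding is that the DML rate condition defeats itself (Theorem 1). If the two regressions have uniform errors $o(n^{-1/4})$, then after $O(\log n)$ years each cross-section is asymptotically indistinguishable from one without selection bias. DML (Chernozhukov et al. (2018)) asks for this rate so that squared nuisance errors are negligible. After publication, squared nuisance errors are all that remains to identify the correction.

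Our second finding dates the failure (Theorem 2). With root-$n$ learners and a nondegenerate initial imputation, the selection coefficient is consistently estimated well before year $\log n/(2\log(1/a))$ and undetectable well after it. The transition takes a bounded number of years. Beyond it, a least-squares vendor working on a fixed grid of portfolios drops the correction altogether with asymptotic probability at least one half (Theorem 3).

Our third finding prices the remedy (Theorem 4). A vendor can preserve identification by publishing a small intentional error. No imputation can be certified from its own cross-section to accuracy $o(n^{-1/4})$. No imputation inside the regression model can be certified to accuracy $o(n^{-1/6})$. Both orders are attained when the regression errors are of order $n^{-1/2}$.

The closest economic work is Li (n.d.), who shows that vendor estimates fitted to disclosers are too low and can deter disclosure. Our equilibrium is a disclosure threshold of the kind in Verrecchia (1983) and Dye (1985). We ask whether a vendor who does correct for selection can keep learning it.

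On the econometric side, near-collinearity of the inverse Mills ratio is a classical concern (Leung and Yu (1996)). Escanciano et al. (2016) and Pan and Zhang (2024) obtain identification from nonlinearity, and the latter and Bia et al. (2024) develop DML for selection models. Song (2026) derives minimax slope rates in the fully Gaussian model under weak selection, using the fact that the curvature signal is quadratic in the selection slope. These papers take the strength of identification as given. Here the estimator determines it.

Our loop is an instance of performative prediction. Perdomo et al. (2020) show that retraining converges when the feedback is a contraction. Valdrighi et al. (2026) show that selective labels can break this guarantee, and they recover approximate stability from bounds on the label distribution. In our setting the selection model is correctly specified and the feedback is a contraction, and it is the contraction that causes the failure.

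That feedback can destroy information is an old idea in control (Gustavsson et al. (1977), Lai and Robbins (1982)) and finance (Grossman and Stiglitz (1980)). Mendler-Dünner et al. (2022) restore identification through predictions that are randomised or lie outside the fitted class. The perturbation size $n^{-1/4}$ is familiar from dynamic pricing (Keskin and Zeevi (2014)). To our knowledge, the conflict with the DML rate, the cutoff and the $n^{-1/6}$ certification frontier are new.

Section 2 sets out the model. Section 3 studies the loss of identification and Section 4 the remedy. Section 5 discusses magnitudes and costs that vary with characteristics. Proofs are in the Appendix.

# 2 A selection model with a published imputation

## 2.1 Model setup

A firm has characteristics $X\in\mathcal X$ and log emissions $Y$. Let $M$ be a finite-dimensional space of bounded functions on $\mathcal X$ that contains the constants. It plays the role of the additive kernel regressors in CLS, and its dimension may grow with $n$. With $\|\cdot\|$ the supremum norm, define the seminorms

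$$\operatorname{osc}(f)=\min_{\zeta\in\mathbb R}\|f-\zeta\|,\qquad \operatorname{dist}(f)=\min_{g\in M}\|f-g\|\le \operatorname{osc}(f).$$

The vendor announces a bounded function $V$ and assigns $V(X)$ to any firm that stays silent. The model is

$$\texttt{emissions:}\quad Y=m(X)+\theta U+\eta, \tag{1}$$

$$\texttt{disclosure:}\quad D=\mathbf 1\{m(X)+\mu(X)+\sigma U\le V(X)\}, \tag{2}$$

and we observe $(X,D,DY)$.

To interpret (2), let the firm privately expect emissions $m(X)+\xi$ and face a net disclosure cost $\mu(X)+\xi'$, where $\xi$ and $\xi'$ are independent centred normals. It discloses if the sum is below its imputation. Then $\sigma U=\xi+\xi'$, and $\theta/\sigma$ is the share of the variance of this incentive that comes from private information about emissions. The selection coefficient of CLS is $-\theta$, so their negative estimates correspond to $\theta>0$.

Fix constants $\bar s$ and $0<\bar\theta<\underline\sigma$, and put $\kappa=\bar\theta/\underline\sigma<1$. The class $\mathcal P$ consists of the models (1)–(2) in which $U$ is standard normal and independent of $X$, and

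$$m,\mu\in M,\quad \theta\in[0,\bar\theta],\quad \sigma\ge\underline\sigma,\quad \mathsf E[\eta\mid X,U]=0,\quad \mathsf E[\eta^2\mid X]\le\bar s^2 .$$

A normal selection shock and a linear conditional mean are all that the two-step formula requires (Olsen (1980)).

Let $h(y)=\phi(y)/\Phi(-y)$ and $\ell(y)=h(-y)$. We use the inequalities $0<h'<1$ and $h''>0$ of Sampford (1953). The function $h''$ is bounded, since $h'=h\cdot(h-y)$ gives $h''\le h'\cdot(h-y)$. The function $h+\ell$ is 1-Lipschitz, even and convex, so that $h+\ell\ge\sqrt{8/\pi}$.

The disclosure *index* is $z=(V-m-\mu)/\sigma$. Throughout $\mathcal P$,

$$\mathsf P[D=1\mid X]=\Phi(z),\quad \mathsf E[Y\mid X,D=1]=m-\theta\ell(z),\quad \mathsf E[Y\mid X,D=0]=m+\theta h(z).$$

**Assumption 1 (Green silence).** *The true model belongs to $\mathcal P$, with $\theta>0$ and $\mu$ constant. The error $\eta$ is $\mathcal N(0,s^2)$ and independent of $(X,U)$, where $s>0$ and $s^2+\theta^2<\bar s^2$.*

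## 2.2 The vendor

The vendor starts from a nonrandom imputation $V_0$. We write $z_t$ for the index induced by $V_t$, and assume that $\|z_0\|$ is bounded uniformly in $n$.

---

**Algorithm 1: Publishing the correction.** In each year $t=0,1,\dots$:

1. Publish $V_t$ and observe $n$ new independent firms from (1)–(2) with $V=V_t$.
2. Estimate the index by $\hat z_t=\hat\lambda_tV_t+\hat f_t$, with $\hat\lambda_t\in[0,1/\underline\sigma]$ and $\hat f_t\in M$.
3. Estimate the disclosed mean by $\hat m_t-\hat\theta_t\ell(\hat z_t)$, with $\hat m_t\in M$ and $\hat\theta_t\in[0,\bar\theta]$.
4. Set $V_{t+1}=\hat m_t+\hat\theta_th(\hat z_t)$.

---

Step 4 is the imputation formula (28) of CLS. Step 2 includes $V_t$ as a regressor because firms respond to it. The learners may be penalised or cross-fitted, and may use earlier years. We restrict only their prediction error,

$$e_t=\max\Big\{\|\hat z_t-z_t\|,\ \big\|\hat m_t-\hat\theta_t\ell(\hat z_t)-m+\theta\ell(z_t)\big\|\Big\}.$$

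**Assumption 2 (Prediction accuracy).** *For some $\varepsilon=\varepsilon_n\ge n^{-1/2}$, we have $\mathsf E[e_t^2]\le\varepsilon^2$ for all $t$.*

Both targets are regressions of observed variables, so Assumption 2 does not presume that $\theta$ is identified. Proposition 2 verifies it for an explicit vendor on a fixed grid. In high dimensions it is a rate condition on the learners.

Below, $c$ and $C$ denote positive constants. They depend on the scalar parameters, the bound on $\|z_0\|$ and any constants named in a statement. They do not depend on $n$ or $t$, nor on $\mathcal X$ or $M$ unless these are declared fixed.

## 2.3 Identification issues

Define the *identifying variation* of an index as

$$I(z)=\operatorname{dist}(\ell(z)),\qquad I_t=I(z_t).$$

This is the part of the inverse Mills ratio that the emission regressors cannot absorb. The first lemma shows that it bounds the information in the entire observed distribution.

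**Lemma 1.** *Let Assumption 1 hold, except that $\mu$ may be any element of $M$. Fix $V$, with index $z$.*

*(i) For each $\Delta\in(0,\theta]$ there is a model with coefficient $\theta'=\theta-\Delta$ that meets the restrictions of $\mathcal P$ with the variance bound $s^2+\theta^2+\theta'\Delta(1+\|\ell(z)\|^2)$. The Kullback–Leibler divergence between the two laws of $n$ observations is at most $n\Delta^2I(z)^2/(2s^2)$ in either direction. In the new model, the mean of silent firms is lower by at least $\Delta(\sqrt{8/\pi}-I(z))$ at every $x$.*

*(ii) There is a model in $\mathcal P$ with coefficient zero and an error independent of $(X,U)$ for which both divergences are at most $n\theta^2\operatorname{osc}(z)^2/(2s^2)$.*

The second lemma describes one year of the loop. For $b\in[0,\bar\theta]$, let

$$F_b(y)=\frac{b\,h(y)+(b-\theta)\ell(y)-\mu}{\sigma}.$$

**Lemma 2.** *For every model in $\mathcal P$ and every $b\in[0,\bar\theta]$, we have $|F_b'|\le\kappa$. In Algorithm 1,*

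$$\|z_{t+1}-F_{\hat\theta_t}(z_t)\|\le(1+\bar\theta)e_t/\sigma, \tag{3}$$

$$|\hat\theta_t-\theta|\,I_t\le\|\hat m_t-m-(\hat\theta_t-\theta)\ell(z_t)\|\le(1+\bar\theta)e_t. \tag{4}$$

By (4), accurate prediction forces accurate estimation of $\theta$ while $I_t$ is large. By (3), when $\mu$ is constant, differences between indices contract whether or not $\hat\theta_t$ is right.

Under Assumption 1, every belief $b\in[0,\bar\theta]$ is self-confirming, in the spirit of Fudenberg and Levine (1993). Let $\zeta_b$ be the fixed point of $F_b$, and take $\hat z=z=\zeta_b$, $\hat\theta=b$ and $\hat m=m+(b-\theta)\ell(\zeta_b)$. This state has zero prediction error and reproduces itself. Yet it understates silent firms by $(\theta-b)(h+\ell)(\zeta_b)$.

# 3 Testing for selection bias after publication

## 3.1 The DML rate as a barrier

A test in year $t$ may use all data from years $0,\dots,t$. It has *level* $\alpha$ if, given any earlier history, it rejects with probability at most $\alpha$ whenever the year-$t$ cross-section comes from a model in $\mathcal P$ with $\theta=0$. As in CLS, the null hypothesis concerns the current year, and the tester does not assume that parameters are constant over time.

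**Theorem 1 (Loss of identification).** *Let Assumptions 1 and 2 hold.*

*(i) For all $t$,*
$$\mathsf E\operatorname{osc}(z_t)\le C(\kappa^t+\varepsilon),\qquad \mathsf E I_t\le C(\kappa^t+\varepsilon^2).$$

*(ii) Every test of level $\alpha$ in year $t$ rejects with probability at most*
$$\alpha+C\sqrt n\,(\kappa^t+\varepsilon^2).$$
*In particular, its power is at most $\alpha+o(1)$ if $\varepsilon=o(n^{-1/4})$ and $\sqrt n\kappa^t\to0$.*

*(iii) Suppose that $\varepsilon+\kappa^t=O(n^{-1/2})$ and that $\alpha<1$ is fixed. Then power stays bounded away from one, even if level $\alpha$ is required only for errors independent of $(X,U)$.*

The square in part (i) has a simple source. The vendor's estimation noise keeps the index slightly uneven. To first order that noise lies in $M$, where the emission regression absorbs it. Only its square identifies $\theta$.

Part (ii) covers any score test that is valid over $\mathcal P$, whether or not it is orthogonalised. Old data do not help. A vendor can keep using an early estimate of $\theta$, but cannot tell whether selection is still present this year. Exact normality of $\eta$ would identify $\theta$ through the skewness of disclosed emissions. Part (iii) shows that independence without normality does not give a consistent test against a root-$n$ vendor.

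## 3.2 A sharp cutoff

Write $F=F_\theta$, let $z^*$ be its fixed point, and let $F^t$ be its $t$-th iterate. At the index $z^*$, the imputation equals the mean of the firms that it induces to stay silent. Define

$$a=\frac\theta\sigma h'(z^*)\in(0,1),\qquad t^*=\frac{\log(1/\varepsilon)}{\log(1/a)}.$$

**Condition 1 (Nondegenerate start).** *For some $c_0>0$, we have $I(F^t(z_0))\ge c_0a^t$ for all $t\ge0$.*

The condition concerns only the noiseless path. It is generic for additive models on sorted portfolios.

**Proposition 1.** *Let Assumption 1 hold, let $\mathcal X$ be a fixed product of finite sets, and let $M$ be the space of additive functions. Suppose that $V\in M$ and that $V-m$ depends on at least two characteristics. Then Condition 1 holds for $V_0=V+v$, for all but countably many constants $v$.*

**Theorem 2 (Shelf life).** *Let Assumptions 1 and 2 and Condition 1 hold.*

*(i) For all $t$, we have $\mathsf E|\hat\theta_t-\theta|\le Ca^{t^*-t}$. With probability at least $1-Ca^{t^*-t}$,*
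$$ca^t\le I_t\le\operatorname{osc}(z_t)\le Ca^t .$$

*(ii) If $\varepsilon=o(n^{-1/4})$ and $\sqrt n\,\varepsilon\,\kappa^{t-t^*}\to0$, then $\sqrt nI_t\to0$ in probability. Every test of level $\alpha$ then has power at most $\alpha+o(1)$.*

*In particular, if $\varepsilon=O(n^{-1/2})$, then*
$$t^*=\frac{\log n}{2\log(1/a)}+O(1).$$
*In that case $\hat\theta_t$ is consistent when $t^*-t\to\infty$, and no test has nontrivial asymptotic power when $t-t^*\to\infty$.*

The same cutoff holds up to a factor $1+o(1)$ when $\varepsilon=n^{-1/2+o(1)}$. The learners enter its location only through their rate.

## 3.3 What the vendor reports after the cutoff

Let $\mathcal X$ be a fixed finite set of portfolios, each with positive probability, and let $M$ and $m$ be fixed. Let $\tilde z(x)$ be $\Phi^{-1}$ of the current disclosure frequency in portfolio $x$, clipped to $[-R,R]$. Let $\bar Y(x)$ be the mean of the disclosed emissions. Undefined entries are set to zero.

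The *portfolio vendor* runs two least-squares steps:

- It obtains $\hat z_t$ as the Euclidean projection of $\tilde z$ on the functions allowed in Step 2 whose supremum norm is at most $R$.
- It minimises $\sum_x\{\bar Y(x)-f(x)+b\,\ell(\hat z_t(x))\}^2$ over $b\in[0,\bar\theta]$ and $f\in M$ with $\|f\|\le R_0$. Ties go to the smallest $b$, so an exactly collinear regressor is dropped.

We take $R_0$ sufficiently large, and then $R$ sufficiently large given $R_0$.

**Proposition 2.** *Under Assumption 1, the portfolio vendor satisfies $\mathsf P[\sqrt n\,e_t>y\mid\text{past}]\le Ce^{-cy^2}$ for all $t$ and $y>0$. Hence Assumption 2 holds with $\varepsilon=Cn^{-1/2}$.*

**Theorem 3 (Collapse of the two-step estimator).** *Let Assumption 1 and Condition 1 hold for the portfolio vendor. If $t-t^*\to\infty$, then*

$$\mathsf P\big[\hat\theta_t\in\{0,\bar\theta\}\big]\to1,\qquad \liminf_{n\to\infty}\mathsf P[\hat\theta_t=0]\ge\tfrac12 .$$

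*When $\hat\theta_t=0$, the new imputation understates the mean log emissions of the year-$t$ silent firms by at least $\theta\sqrt{8/\pi}-e_t$ in every portfolio.*

Both regressions remain root-$n$ accurate throughout. Prediction error on held-out disclosers, the performance measure of CLS, therefore gives no warning.

# 4 Certifiable imputations

The bias of an imputation, among the firms that it induces to stay silent, is

$$B(V)=\mathsf E[Y\mid X,D=0]-V=\sigma\{F(z)-z\}.$$

Since $0<F'\le\kappa$,

$$\sigma(1-\kappa)\|z-z^*\|\le\|B(V)\|\le\sigma\|z-z^*\|. \tag{5}$$

To *certify* accuracy $\delta$, the vendor needs a bias of order $\delta$ and a cross-section that rules out a much larger one. By (5), the first requirement removes the variation needed for the second.

To balance the two, replace Step 4 by

$$V_{t+1}=\hat m_t+\hat\theta_th(\bar z_t)+\delta w, \tag{6}$$

where $\bar z_t$ is the sample average of $\hat z_t(X)$ and $\|w\|\le1$. We consider two designs, for a constant $c_1>0$.

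- **Design $k=1$:** $\operatorname{dist}(w)\ge c_1$. For example, $w$ is a public random sign that is appended to $X$ and ignored by $M$.
- **Design $k=2$:** $w\in M$ and $\operatorname{dist}(w^2)\ge c_1$. For example, in an additive model on a grid, $w$ is the average of the high-minus-low signs of two characteristics. Here $V_{t+1}\in M$, so identical firms are treated identically.

The vendor estimates its own bias by $\hat B_t=\hat m_t+\hat\theta_th(\hat z_t)-V_t$.

**Theorem 4 (Certification frontier).** *Let Assumption 1 hold.*

*(i) Let $V^{(n)}$ be imputations with $\|B(V^{(n)})\|\le\delta_n$, where $\delta_n>0$. Suppose that either $\delta_n=o(n^{-1/4})$, or $V^{(n)}\in M$ and $\delta_n=o(n^{-1/6})$. Fix $A>0$. For all large $n$ there is a model in $\mathcal P$ under which $|B(V^{(n)})|\ge A\delta_n$ at every $x$. The total variation distance between its cross-section and the true one tends to zero.*

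*(ii) Use (6) with design $k\in\{1,2\}$, and suppose that $I_0\ge c_1$. If $0<\delta\le c$ and $\max_{t\le T}e_t\le\bar e\le c\delta^k$, then for $1\le t\le T$,*

$$\|B(V_t)\|\le C\big(\kappa^t+\delta+\bar e/\delta^k\big),\qquad |\hat\theta_t-\theta|+\|\hat B_t-B(V_t)\|\le C\,\bar e/\delta^k .$$

Take $\delta=\bar e^{1/(k+1)}$ in part (ii). After a logarithmic number of years, the bias and the error in its estimate are both $O(\delta)$. When $\bar e$ is of order $n^{-1/2}$, this gives $n^{-1/4}$ for $k=1$ and $n^{-1/6}$ for $k=2$, matching part (i).

The certificate does not presume Assumption 1. It rests on (4), which holds throughout $\mathcal P$, and on $I_t$, which differs from the observable $I(\hat z_t)$ by at most $e_t$. Proposition 2 also holds under (6) for $\delta\le1$. For a guarantee over $T$ years at once, the portfolio vendor can therefore take $\bar e$ of order $\sqrt{\log(T+2)/n}$.

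An exponent $1/6$ also arises in selection models from singular information at zero correlation (Lee and Chesher (1986), Song (2026)). Ours occurs at a fixed $\theta>0$. It comes from requiring the same $\delta$ to bound both the variation in the index and the error in the estimated bias.

# 5 Implications

## 5.1 Orders of magnitude

If half of all firms disclose in equilibrium, then $a=(2/\pi)(\theta/\sigma)$. Table 1 reports the leading term of the shelf life. The additive constant in Theorem 2 is unspecified, so the entries illustrate the scaling and are not forecasts.

| $\theta/\sigma$ | $a$ | $n=3{,}000$ | $n=300{,}000$ |
|---|---|---|---|
| 0.25 | 0.16 | 2.2 | 3.4 |
| 0.50 | 0.32 | 3.5 | 5.5 |
| 0.90 | 0.57 | 7.2 | 11.3 |

Table 1: The value of $\log n/(2\log(1/a))$, in years.

In the middle row, ten times as many firms buy one more year. The scope 1 estimates of CLS correspond to $\theta$ near $0.2$. At that value, the gap in Theorem 3 is asymptotically at least $0.319$ log points. The geometric mean emissions of silent firms then exceed their imputation by at least 37%.

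## 5.2 Disclosure costs that vary with characteristics

In practice, propensities may also differ because reporting is cheaper for some firms. Publication does not remove this variation. For nonconstant $\mu$, let $z^*(x)$ be the fixed point of $F$ with cost $\mu(x)$.

**Proposition 3.** *Consider Algorithm 1 under Assumptions 1 and 2, but allow any $\mu\in M$ with $\|\mu\|$ bounded.*

*(i) Parts (i) and (ii) of Theorem 1 hold with $\varepsilon+\operatorname{osc}(\mu)$ in place of $\varepsilon$.*

*(ii) Suppose that $\mu$ depends only on a finite classification $S(X)$ and that $M$ contains all functions of $S$. Then $\mathsf EI_t\le C(\kappa^t+\varepsilon)$, even if $\hat z_t$ does not have the form in Step 2. If $\varepsilon+\kappa^t=O(n^{-1/2})$, no test of fixed level $\alpha<1$ is consistent.*

*(iii) Suppose that $I^*=I(z^*)>0$ and $\|z_0-z^*\|\le I^*/2$. If $\max_{t\le T}e_t\le\bar e\le c(I^*)^2$, then $|\hat\theta_t-\theta|\le C\bar e/I^*$ for all $t\le T$.*

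Part (ii) covers costs that depend arbitrarily on the size decile, when size deciles enter the emission equation. With $S$ constant, it also covers an excluded variable that predicts disclosure only because an earlier vendor used it. Part (iii) shows that the correction is locally stable when costs leave identifying variation at equilibrium. An excluded variable that truly shifts costs is also outside our negative results.

# 6 Concluding thoughts

Our results do not contradict the estimates of CLS, which use data generated before their correction was published. They show that a strong rejection in such data need not persist after adoption. When green silence alone drives differences in disclosure, the correction uses up the vendor errors that identified it, and an insignificant Heckman term is no evidence that selection has ended. To keep checking its imputations, such a vendor needs variation that publication does not remove, or an assumption such as exact normality. If it supplies the variation itself, Theorem 4 gives the cost in accuracy.

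# References

Bia, M., Huber, M. and Lafférs, L. (2024). Double machine learning for sample selection models, *Journal of Business & Economic Statistics* **42**(3): 958–969.

Chen, C. Y.-H., Lioui, A. and Scaillet, O. (2025). Green silence: Double machine learning carbon emissions under sample selection bias, working paper.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters, *The Econometrics Journal* **21**(1): C1–C68.

Dye, R. A. (1985). Disclosure of nonproprietary information, *Journal of Accounting Research* **23**(1): 123–145.

Escanciano, J. C., Jacho-Chávez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models, *Quantitative Economics* **7**(2): 561–589.

Fudenberg, D. and Levine, D. K. (1993). Self-confirming equilibrium, *Econometrica* **61**(3): 523–545.

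Grossman, S. J. and Stiglitz, J. E. (1980). On the impossibility of informationally efficient markets, *American Economic Review* **70**(3): 393–408.

Gustavsson, I., Ljung, L. and Söderström, T. (1977). Identification of processes in closed loop: Identifiability and accuracy aspects, *Automatica* **13**(1): 59–75.

Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies, *Operations Research* **62**(5): 1142–1167.

Koenigs, G. (1884). Recherches sur les intégrales de certaines équations fonctionnelles, *Annales scientifiques de l'École Normale Supérieure* (3) **1**, supplement: 3–41.

Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control, *Advances in Applied Mathematics* **3**(1): 50–73.

Lee, L.-F. and Chesher, A. (1986). Specification testing when score test statistics are identically zero, *Journal of Econometrics* **31**(2): 121–149.

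Leung, S. F. and Yu, S. (1996). On the choice between sample selection and two-part models, *Journal of Econometrics* **72**: 197–229.

Li, R. (n.d.). Intermediaries and emissions disclosures, working paper, Columbia Business School.

Mendler-Dünner, C., Ding, F. and Wang, Y. (2022). Anticipating performativity by predicting from predictions, *Advances in Neural Information Processing Systems* **35**: 31171–31185.

Olsen, R. J. (1980). A least squares correction for selectivity bias, *Econometrica* **48**(7): 1815–1820.

Pan, Z. and Zhang, Y. (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions, arXiv:2412.01208.

Perdomo, J., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction, *International Conference on Machine Learning*.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions, *The Annals of Mathematical Statistics* **24**(1): 130–132.

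Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection, arXiv:2610.24749.

Valdrighi, G., Valera, I. and Raimundo, M. M. (2026). Performative prediction with selective labels, arXiv:2610.08272.

Verrecchia, R. E. (1983). Discretionary disclosure, *Journal of Accounting and Economics* **5**: 179–194.

Heckman, J. J. (1979). Sample selection bias as a specification error, *Econometrica* **47**(1): 153–161.

# Appendix: Proof of theorems

We write $d_t=\operatorname{osc}(z_t)$, $\rho_t=\operatorname{dist}(V_t)=\sigma\operatorname{dist}(z_t)$ and $\Delta_t=|\hat\theta_t-\theta|$.

*Proof of Lemma 1.* (i) Choose $g\in M$ with $\|\ell(z)-g\|=I(z)$. Given $X$, let $U^\circ$ be a standard normal conditioned on $U^\circ\le z(X)$, independent of $(U,\eta)$. It has mean $-\ell(z)$ and variance at most one. Using an independent coin, set $\tilde U=U$ with probability $\theta'/\theta$, and $\tilde U=U^\circ$ otherwise. Keep $D$ and $\sigma$, and define

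$$Y'=m+\theta\tilde U+\eta+\Delta\{\ell(z)-g\},\qquad m'=m-\Delta g,\qquad \mu'=\mu+\Delta g .$$

Equation (2) holds because $m'+\mu'=m+\mu$. The error $\eta'=Y'-m'-\theta'U$ equals

$$\eta+\Delta(U+\ell(z))\qquad\text{or}\qquad \eta+\theta(U^\circ+\ell(z))-\theta'(U+\ell(z)),$$

with probabilities $\theta'/\theta$ and $\Delta/\theta$. Hence $\mathsf E[\eta'\mid X,U]=0$ and $\mathsf E[\eta'^2\mid X]\le s^2+\theta^2+\theta'\Delta(1+\ell(z)^2)$.

Given $X$ and $D=1$, both $U$ and $U^\circ$ have the same truncated normal law. So $(X,D,D\tilde U)$ and $(X,D,DU)$ have the same law. Given a common value of these triples, the two disclosed outcomes are normal with variance $s^2$, and their means differ by at most $\Delta I(z)$. The chain rule and data processing give the divergence bound. Finally, the silent means differ by

$$m+\theta h(z)-m'-\theta'h(z)=\Delta\{h(z)+g\}\ge\Delta\big(\sqrt{8/\pi}-I(z)\big).$$

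(ii) Let $W$ be uniform on $(0,1)$ and independent of $(X,U,\eta)$. Put $\tau(y)=\Phi^{-1}(W\Phi(y))$, a standard normal truncated above at $y$. Since $\tau(y)\le y$ and $\ell$ is decreasing, $\tau'(y)=\ell(y)/\ell(\tau(y))\in(0,1]$.

Let $\zeta$ be the midrange of $z$. Keep $D$ and take $Y'=m+\theta\tau(\zeta)+\eta$, with $m'=m-\theta\ell(\zeta)$ and $\mu'=\mu+\theta\ell(\zeta)$. This model has coefficient zero and an independent centred error of variance at most $s^2+\theta^2$. The true observations have the law of $(X,D,D\{m+\theta\tau(z)+\eta\})$. Given $(X,D,W)$, the two normal means differ by at most $\theta\operatorname{osc}(z)$, and we conclude as in (i). $\square$

*Proof of Lemma 2.* We have $\sigma F_b'(y)=b\,h'(y)+(\theta-b)h'(-y)$. This lies in $[0,\theta]$ if $b\le\theta$, and in $[-(b-\theta),b]$ if $b>\theta$. Thus $|F_b'|\le\kappa$.

Next,

$$V_{t+1}=\{\hat m_t-\hat\theta_t\ell(\hat z_t)\}+\hat\theta_t(h+\ell)(\hat z_t).$$

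This is within $(1+\bar\theta)e_t$ of $m-\theta\ell(z_t)+\hat\theta_t(h+\ell)(z_t)$, which gives (3).

Replacing $\ell(\hat z_t)$ by $\ell(z_t)$ in the definition of $e_t$ costs at most $\bar\theta e_t$. This gives the second inequality in (4). The first holds because $\hat m_t-m\in M$. $\square$

*Proof of Theorem 1.* (i) A Taylor expansion around the midrange of a bounded function $f$ gives

$$\operatorname{dist}(G(f))\le\operatorname{dist}(f)+C\operatorname{osc}(f)^2,\qquad G\in\{h,\ell\}. \tag{7}$$

In particular, $I_t\le C(\rho_t+d_t^2)$. By Step 2, $\operatorname{dist}(\hat z_t)\le\rho_t/\underline\sigma$, and clearly $\operatorname{osc}(\hat z_t)\le d_t+e_t$. By Step 4, $\rho_{t+1}=\hat\theta_t\operatorname{dist}(h(\hat z_t))$. Combining these facts with (3) and (7),

$$d_{t+1}\le\kappa d_t+Ce_t,\qquad \rho_{t+1}\le\kappa\rho_t+C(d_t+e_t)^2 . \tag{8}$$

Let $N_t=\sum_{j<t}\kappa^{t-1-j}e_j$. Minkowski's inequality gives $\mathsf EN_t^2\le C\varepsilon^2$. For $t\ge t_0$, the first recursion gives $d_t\le\kappa^{t-t_0}d_{t_0}+CN_t$. Insert this in the second recursion, and use $\rho_{t_0}\le\sigma d_{t_0}$ and $\sum_{j=t_0}^{t-1}\kappa^{t-1-j}\kappa^{2(j-t_0)}\le C\kappa^{t-t_0}$. We obtain

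$$\rho_t+d_t^2\le C\kappa^{t-t_0}(d_{t_0}+d_{t_0}^2)+CQ_t,\qquad Q_t=N_t^2+\sum_{j<t}\kappa^{t-1-j}(N_j^2+e_j^2). \tag{9}$$

Since $\mathsf EQ_t\le C\varepsilon^2$, the choice $t_0=0$ proves (i).

(ii) Condition on the past, which fixes $V_t$, and apply Lemma 1(i) with $\Delta=\theta$. The resulting model lies in $\mathcal P$ and satisfies the null hypothesis. By Pinsker's inequality, the unconditional rejection probability is at most

$$\alpha+\mathsf E\min\{1,\theta\sqrt nI_t/(2s)\}. \tag{10}$$

Now use (i).

(iii) By (i) and Markov's inequality, $nd_t^2\le C$ with probability at least $1/2$. On this event, Lemma 1(ii) supplies an admissible null model whose divergence from the truth is at most $C$. Let $\beta$ be the conditional power. Data processing applied to the test decision gives

$$(1-\alpha)\log\frac1{1-\beta}-\log2\le C .$$

So $\beta\le1-c$ on an event of probability at least $1/2$. $\square$

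**The noiseless path.** We use the classical linearisation of Koenigs (1884). On bounded sets, $|F^j(y)-z^*|\le C\kappa^j$, and hence $|F'(F^j(y))-a|\le C\kappa^j$. Therefore

$$a^{-t}(F^t)'(y)=\prod_{j<t}\frac{F'(F^j(y))}{a}\longrightarrow\psi(y)\in(0,\infty)$$

locally uniformly. Every factor is positive and strictly increasing, so $\psi$ is nondecreasing. The identity $\psi=(F'/a)\,(\psi\circ F)$ then shows that $\psi$ is strictly increasing. The products are bounded on bounded sets, so

$$\|F^t(z_0)-z^*\|\le Ca^t. \tag{11}$$

*Proof of Proposition 1.* The function $z_0$ is additive and depends on two characteristics. So there is a rectangle of four portfolios on which it takes the values $y$, $y+u$, $y+u'$ and $y+u+u'$, with $u,u'>0$. Changing $v$ shifts $y$ and leaves $u,u'$ unchanged. Let $G_t=\ell\circ F^t$ and

$$\Lambda_t(y)=G_t(y+u+u')-G_t(y+u)-G_t(y+u')+G_t(y).$$

This contrast vanishes on additive functions, so $I(F^t(z_0))\ge|\Lambda_t(y)|/4$. For every $y$,

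$$a^{-t}\Lambda_t(y)\longrightarrow\ell'(z^*)\int_0^u\{\psi(y+u'+r)-\psi(y+r)\}\,dr\ne0 .$$

It remains to exclude the values of $y$ at which some $\Lambda_t$ vanishes. Each $\Lambda_t$ is real analytic, so it has countably many zeros unless it is identically zero.

Suppose that $\Lambda_t\equiv0$. Then $G_t(\cdot+u)-G_t$ is periodic. Since $F^t(y)\to\infty$ as $y\to\infty$, we have $G_t(y)\to0$, so this periodic function is zero. Then $G_t$ is itself periodic and tends to zero, which contradicts $G_t>0$. $\square$

*Proof of Theorem 2.* (i) Errors in $\hat\theta_j$ may move the level of the index by much more than its cross-sectional spread, so we track the two separately. Put

$$y_j=F^j(z_0),\quad u_j=z_j-y_j,\quad p_j=\|u_j\|,\quad q_j=a^{-j}\operatorname{osc}(u_j),\quad \tilde e_j=a^{-j}e_j .$$

Then $p_0=q_0=0$. Call year $j$ *regular* if $p_j+q_j\le\gamma$, where $\gamma\in(0,1]$ is a small constant.

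For $G\in\{F,\ell\}$, the function $(y,u)\mapsto G(y+u)-G(y)$ has $u$-derivative $G'(y+u)$, and its $y$-derivative is bounded by $C|u|$. Compare its value at $(y_j,u_j)$ with its value at the two midranges. By (11),

$$\operatorname{osc}\{G(z_j)-G(y_j)\}\le(L_Gq_j+Cp_j)\,a^j, \tag{12}$$

with $L_\ell=1$ and $L_F=a+C(a^j+p_j)$.

In a regular year, Condition 1 and (12) give $I_j\ge(c_0-C\gamma)a^j\ge c_0a^j/2$, once $\gamma$ is small. Also $I_j\le d_j\le Ca^j$ and $\|z_j\|\le C$. By (4), $\Delta_j\le C\tilde e_j$. By (3),

$$u_{j+1}=F(z_j)-F(y_j)+\frac{\hat\theta_j-\theta}{\sigma}(h+\ell)(z_j)+r_j,\qquad\|r_j\|\le Ce_j .$$

The term containing $\hat\theta_j-\theta$ has norm at most $C\tilde e_j$, but oscillation at most $C\tilde e_ja^j$. Using (12) and $q_j\le1$,

$$p_{j+1}\le\kappa p_j+C\tilde e_j,\qquad q_{j+1}\le(1+Ca^j)q_j+C(p_j+\tilde e_j).$$

Let $\Sigma=\sum_{j\le t}\tilde e_j$, and suppose that years $0,\dots,j$ are regular, with $j<t$. The first recursion gives $\sum_{i\le j+1}p_i\le C\Sigma$. Since $\prod_i(1+Ca^i)<\infty$, the second then gives $p_{j+1}+q_{j+1}\le C_1\Sigma$ for a constant $C_1$. By induction, all years up to $t$ are regular on the event $\{C_1\Sigma\le\gamma\}$.

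Now $\mathsf E\Sigma\le C\varepsilon a^{-t}=Ca^{t^*-t}$, so Markov's inequality gives the probability statement. On the event, $\Delta_t\le C\Sigma$. Off it, $\Delta_t\le\bar\theta$. This gives the bound on $\mathsf E\Delta_t$.

(ii) Let $\omega_n=\sqrt n\,\varepsilon\,\kappa^{t-t^*}\to0$. We have $t^*\to\infty$, and $t\ge t^*$ eventually because $\sqrt n\varepsilon\ge1$. Choose an integer $t_0\in[0,t^*]$ such that $\nu=t^*-t_0$ tends to infinity slowly enough that $\omega_na^{-\nu}\to0$.

By (i), with probability tending to one, $d_{t_0}\le Ca^{t_0}=C\varepsilon a^{-\nu}$, and in particular $d_{t_0}\le C$. Then (9) gives

$$\sqrt n(\rho_t+d_t^2)\le C\omega_na^{-\nu}+C\sqrt nQ_t\xrightarrow{\ p\ }0, \tag{13}$$

because $\sqrt n\varepsilon^2\to0$. Hence $\sqrt nI_t\to0$ in probability, and (10) bounds the power. $\square$

*Proof of Proposition 2.* Under Step 4, or under (6) with $\delta\le1$, the inequality $h(R)\le1+R$ gives

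$$\|z_{t+1}\|\le\frac{R_0+\bar\theta(1+R)+1+\|m\|+|\mu|}{\sigma}.$$

As $\bar\theta/\sigma<1$, this is at most $R$ for large $R$. Thus $\|z_t\|\le R$ for all $t$, and disclosure probabilities are bounded away from zero and one.

Condition on the past and write $g_t=m-\theta\ell(z_t)$. Except with probability $Ce^{-cn}$, every portfolio has at least $cn$ disclosers. The clipped function $\Phi^{-1}$ is Lipschitz, and disclosed outcomes are uniformly sub-Gaussian. With $|\cdot|_2$ the Euclidean norm, Hoeffding's inequality gives

$$\mathsf P\big[\sqrt n\,(|\tilde z-z_t|_2+|\bar Y-g_t|_2)>y\big]\le Ce^{-cy^2}+Ce^{-cn}.$$

Both steps are projections on compact convex sets. The first set contains $z_t$, so $|\hat z_t-z_t|_2\le|\tilde z-z_t|_2$. The second contains $m-\theta\ell(\hat z_t)$, so the fitted disclosed mean is within $|\bar Y-g_t|_2+2\theta|\hat z_t-z_t|_2$ of $g_t$. The same tail bound therefore holds for $\sqrt ne_t$, with new constants.

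Finally, $e_t\le C$ always. So only $y\le C\sqrt n$ matters, and the term $Ce^{-cn}$ can be absorbed. $\square$

*Proof of Theorem 3.* Let $\Pi$ be the Euclidean projection on $M$. By (3), $\|z_t\|\le C_2+CN_t=C_2+o_p(1)$, where $C_2$ does not depend on $R_0$ or $R$. For a given $b$, the unconstrained minimiser over $f$ is

$$\Pi\{\bar Y+b\,\ell(\hat z_t)\}=m+(b-\theta)\ell(z_t)+o_p(1),$$

uniformly in $b$, because $I_t\to0$ in probability. If $R_0>\|m\|+\bar\theta\,\ell(-C_2)$, the constraint on $f$ is thus slack for all $b$ with probability tending to one.

On that event, put $v=\ell(\hat z_t)-\Pi\ell(\hat z_t)$. If $v=0$, then $\hat\theta_t=0$. Otherwise $\hat\theta_t$ is obtained by clipping to $[0,\bar\theta]$ the ratio

$$-\frac{\sqrt n\,\langle\bar Y,\,v/|v|_2\rangle}{\sqrt n\,|v|_2}. \tag{14}$$

By (7), $|v|_2\le C(\rho_t+d_t^2+e_t^2)$. By (13) and Proposition 2, the denominator of (14) tends to zero in probability.

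Since $v$ is orthogonal to $M$, replacing $\bar Y$ by $\bar Y-g_t$ changes the numerator by at most $C\sqrt nI_t=o_p(1)$. Condition on the past and on all current $(X_i,D_i)$. This fixes $v$ and the numbers of disclosers, which all lie between $cn$ and $n$ with probability tending to one.

The modified numerator is then a sum of independent centred variables. Its variance lies in $[c,C]$, and the third absolute moments of the summands add up to $O(n^{-1/2})$. By the Berry–Esseen theorem, its distribution function is uniformly within $O(n^{-1/2})$ of that of a centred normal with the same variance.

On $\{v\neq0\}$, the ratio (14) therefore diverges in absolute value in probability, and it is negative with probability $\mathsf P[v\ne0]/2+o(1)$. This proves both limits.

If $\hat\theta_t=0$, then $V_{t+1}=\hat m_t$ is within $e_t$ of $m-\theta\ell(z_t)$, whereas the silent mean is $m+\theta h(z_t)$. The last claim follows from $h+\ell\ge\sqrt{8/\pi}$. $\square$

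*Proof of Theorem 4.* (i) By (5), $\|z-z^*\|\le C\delta_n$. Hence $I(z)\le C\delta_n$. If $V^{(n)}\in M$, then (7) gives $I(z)\le C\delta_n^2$.

Apply Lemma 1(i) with $\Delta=(A+1)\delta_n$. The variance bound is $s^2+\theta^2+o(1)$, so the new model lies in $\mathcal P$ for large $n$. Eventually $\sqrt{8/\pi}-I(z)\ge1$, and the bias in the new model is at most $\delta_n-\Delta=-A\delta_n$ everywhere. The divergence is $O(n\delta_n^4)$ in the first case and $O(n\delta_n^6)$ in the second. Pinsker's inequality concludes.

(ii) We may assume $\delta\le1$, and necessarily $c_1\le1$. Let $f_t=\hat m_t-m\in M$. By (4),

$$\operatorname{osc}(f_t)\le\Delta_td_t+C\bar e. \tag{15}$$

We show by induction that $\operatorname{osc}(f_t)\le c_1\delta/6$ for $t\le T$. For $t=0$, (4) and $I_0\ge c_1$ give $\Delta_0\le C\bar e$. So (15) gives the claim when $\bar e/\delta$ is small.

Suppose that the claim holds up to year $t<T$. For $j\le t$, the function $\sigma z_{j+1}-f_j-\delta w$ is constant, so $d_{j+1}\le2\delta/\sigma$. Rule (6) differs from Step 4 by at most $2\bar\theta(d_j+\bar e)+\delta$. The proof of (3) therefore gives

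$$\|z_{j+1}-F_{\hat\theta_j}(z_j)\|\le C(d_j+\delta+\bar e). \tag{16}$$

Since each $F_b$ is a $\kappa$-contraction, $\|z_j\|\le C$ for $j\le t+1$. We can thus write

$$z_{t+1}=\zeta+\frac\delta\sigma(w+v),\qquad |\zeta|\le C,\quad v\in M,\quad\|v\|\le c_1/6 .$$

In design 1, a Taylor expansion at $\zeta$ gives

$$I_{t+1}\ge|\ell'(\zeta)|\,c_1\delta/\sigma-C\delta^2 .$$

In design 2, the linear term lies in $M$, and $\operatorname{dist}((w+v)^2)\ge c_1-3\|v\|\ge c_1/2$. Expanding one order further gives

$$I_{t+1}\ge\ell''(\zeta)\,c_1\delta^2/(4\sigma^2)-C\delta^3 .$$

Both $|\ell'|$ and $\ell''$ are bounded away from zero on compact sets. So $I_{t+1}\ge\delta^k/C$ for small $\delta$, and (4) gives $\Delta_{t+1}\le C\bar e/\delta^k$. By (15), $\operatorname{osc}(f_{t+1})\le C(\bar e/\delta^k)\,\delta$. This is at most $c_1\delta/6$ when $\bar e/\delta^k$ is small, which completes the induction.

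For $1\le t<T$, (16) now yields

$$\|z_{t+1}-z^*\|\le\kappa\|z_t-z^*\|+C(\delta+\bar e/\delta^k).$$

Iterating and using (5) bounds $\|B(V_t)\|$. Finally, $\hat B_t-B(V_t)=f_t+\hat\theta_th(\hat z_t)-\theta h(z_t)$ has norm at most $C(\Delta_t+\bar e)$, by (4). $\square$

*Proof of Proposition 3.* (i) The first recursion in (8) gains the term $\operatorname{osc}(\mu)/\sigma$. The second is unchanged, and $\rho_t=\sigma\operatorname{dist}(z_t)$ still holds because $\mu\in M$. Repeat the proof of Theorem 1 with $e_t+\operatorname{osc}(\mu)$ in place of $e_t$.

(ii) Let $d_t^S$ be the uniform distance from $z_t$ to the functions of $S$. Each $F_b$ maps functions of $S$ to functions of $S$. Inequality (3), whose proof does not use the form of $\hat z_t$, gives $d^S_{t+1}\le\kappa d^S_t+Ce_t$. Since $\ell$ is 1-Lipschitz and functions of $S$ lie in $M$, we have $I_t\le d_t^S$. This proves the bound. For the testing claim, repeat the proof of Theorem 1(iii), using Lemma 1(i) with $\Delta=\theta$.

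(iii) The function $z^*$ is bounded, so $I^*\le C$. Suppose that $\|z_t-z^*\|\le I^*/2$. Then $I_t\ge I^*/2$, and (4) gives $\Delta_t\le C\bar e/I^*$. By (3),

$$\|z_{t+1}-z^*\|\le\kappa I^*/2+C\bar e/I^*\le I^*/2,$$

provided that $\bar e/(I^*)^2$ is small. Induction completes the proof. $\square$
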